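# QUADRATIC HADAMARD MEMORIES WITH RANDOMIZED BINARY NEURONS RECALL AT THE SHANNON LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quadratic Hadamard memory of Loos is a network of $N=2^n$ neurons that is meant to pick the dominant Hadamard vector out of its input. His analysis needs signals so weak that the choice is made before any neuron clips. Here the signals are binary from the start. Neurons are updated one at a time in a random order, and each has some randomness of its own: a fixed threshold offset, a fixed random selection of connections, or thermal noise. The gain, which is the inverse strength of this randomness, is bounded and is large compared with $(\ln N)^{-1/2}$. Any fixed fraction less than one of the neurons, chosen at random, may be stuck at their input values.

Let the input be a Hadamard vector whose signs have been reversed independently with probability $(1-\varepsilon)/2$. We prove that, with probability tending to one, two sweeps restore it on all working neurons if $\varepsilon\ge a\sqrt{2\ln N/N}$ for a fixed $a>1$. At $\varepsilon= a\sqrt{2\ln N/N}$ with $a<1$, no procedure of any kind can identify the vector. With $a>1$, the network has the same error exponent as the optimal decoder. The classical guarantee for majority voting needs $\varepsilon$ of order $(\ln N/N)^{1/4}$. The complete network with no randomness in its neurons is not covered.

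The sections and theorems, the latter in shortened form, are as follows.

- INT­RODUCTION
- ASYNCHRONOUS MODEL
- SPURIOUS STATES. *Theorem 1:* The hard-threshold networks have at least of order $N^5$ spurious states.
- REFERENCE DYNAMICS
- CROSSTALK
- EARLY PURIFICATION
- RUNAWAY OF THE DOMINANT LABEL
- FINAL PURIFICATION. *Theorem 2:* Outside a very small set of inputs, a label that dominates by a fixed factor is selected.
- THE SHANNON LIMIT. *Theorem 3:* Random errors are corrected down to the Shannon limit. *Theorem 4:* The limit and the error exponent are optimal.
- CONCLUSION

## INTRODUCTION

An associative memory should return the stored vector nearest to its input, and it should survive the failure of its parts. Loos [1] proposed to label the stored vectors by Hadamard vectors, and to let a network with quadratic activations select the label. This Dominant Label Selector (DLS) is a winner-take-all circuit in which no neuron belongs to any one label.

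While the neurons respond linearly, each Hadamard coefficient grows at a rate set by its own square, and the largest runs away first. Loos called this spectral purification. The same mechanism drives the power method for orthogonal tensors [2]. Clipping couples the coefficients to each other, and Theorem 14 of [1] avoids this by means of a very weak input. Loos observed in small computations that purification continues under clipping. He asked for an explanation, and whether it would persist in large dimension. We treat the extreme case, his discrete model, in which every signal is clipped at all times.

This model is also familiar in coding theory. The update of a neuron is a majority vote over parity checks of weight three, that is, the self-corrector of Blum, Luby and Rubinfeld [3]. For random errors, Krichevskii's analysis of majority decoding requires a bias $\varepsilon$ of order $(\ln N/N)^{1/4}$ [4], [5, Eq. (1)]. The optimal decoder needs only order $(\ln N/N)^{1/2}$, and can be built from a fast Hadamard transform and a search for the maximum [5]. Simulations show that repeated bit flipping with all checks of minimum weight can come close to optimal decoding for short codes [6,7]. We know of no earlier proof that it reaches the optimal threshold.

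Standard results on basins of attraction, such as [8,9], concern a fixed positive bias. For random cubic couplings with a planted vector, the guarantees for local dynamics need far more signal than information theory requires [10,11]. In the DLS we find no such loss, not even in the constant.

The difficulty is one of precision. The input has only about $\sqrt{N\ln N}$ more right signs than wrong ones, whereas $N^{1-o(1)}$ dependent updates are made before the winner emerges. We control their effect by a gradient estimate, obtained with the method of Bakry and Émery [12] in its discrete form [13]. Mean values are found from the symmetries of the Hadamard group. Comparing an overlap with a differential equation that blows up is a known device [10]; here it is justified for all $N$ overlaps at once.

Our conventions are as follows. Neurons $x,b$ and labels $\alpha,\beta$ range over $\mathbb F_2^n$, and
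$$\ell=\sqrt{\ln N}.$$
Products and functions of vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $O_\infty(a)$ and $O_2(a)$ for vectors whose maximum norm, respectively Euclidean norm, is $O(a)$. A circle, as in $z^\circ$, deletes the component with label $0$.

Fix an arbitrary $K\ge1$. An event holds *safely* if it fails with probability $O(N^{-K})$. Each concentration bound below is available with any fixed exponent, at the cost of its constant, so polynomially many may be combined. Constants $C,c$ may depend on all fixed parameters, and $N$ is large. The quoted inequalities (B1)–(B4) are stated in Appendix B.

## ASYNCHRONOUS MODEL

The Hadamard vectors are $h_\alpha(x)=(-1)^{\alpha\cdot x}$. The matrix $H=(h_\alpha(x)/\sqrt N)$ is symmetric and orthogonal. A signal $y\in\{-1,1\}^N$ has *spectrum* $z=Hy$, with $\|z\|^2=N$. The nearest Hadamard vector is the one with the largest $z_\alpha$. The *activation* is
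$$v=H(z^2),\qquad v_x=N^{-1/2}\sum_b y_by_{x+b}.\tag{1}$$
Apart from a factor $N^{3/2}$, this is the activation of [1] with the unsubtracted connection tensor and zero thresholds. For a random signal and $x\neq0$, it has variance 2.

The input is loaded as the initial signal. Each neuron is independently *live* with a fixed probability $p\in(0,1]$. The others keep their input values forever. A *sweep* updates every live neuron once, in an order drawn uniformly at random when the network is built. We allow three types of network.

- **Type A, threshold offsets.** The update is $y_x\leftarrow\operatorname{sign}(v_x+\xi_x/g)$. The $\xi_x$ are independent standard normal numbers, drawn once.
- **Type B, sampled connections.** The update is $y_x\leftarrow\operatorname{sign}\sum_{i=1}^M y_{b_i}y_{x+b_i}$, with $M$ odd. The $b_i$ are independent and uniform, drawn once for each $x$. We put $g=\sqrt{M/N}$.
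- **Type C, thermal noise.** The new signal is a random sign with mean $\tanh(gv_x)$.

Once built, networks of types A and B are deterministic. Throughout, the *gain* $g$ is subject to
$$g\le g_0,\qquad g\ell\to\infty,\tag{2}$$
where $g_0$ is any constant. Thus the offsets in type A may be an arbitrarily small fixed fraction of the typical activation, and type B may have $o(N^2)$ connections. Probabilities include the construction of the network. The network *recalls* $h_\alpha$ if $y_x=h_\alpha(x)$ for every live $x$ after two sweeps.

During the first sweep, each neuron uses its randomness for the first time. Given the past, its new signal therefore has mean $s(gv_x)$ for an *output function* $s$. Appendix A shows that we may assume the following, uniformly for large $N$.

- **(S1)** The function $s$ is odd and nondecreasing, $|s|<1$, and $s',s'',s'''$ are bounded.
- **(S2)** For each fixed $r$, we have $s'(w)\ge c_r>0$ if $|w|\le r$, and $s'(w')^2\le C_r(1-s(w)^2)$ if $|w-w'|\le r$.
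- **(S3)** If $w\ge N^{1/20}$, then $1-s(w)\le1/N$.

The law of the dynamics is covariant under two groups. The *gauge* map $y\mapsto yh_\alpha$ translates the spectrum by $\alpha$ and multiplies $v$ by $h_\alpha$. The invertible linear maps of $\mathbb F_2^n$ permute the neurons, and act transitively on the nonzero labels. By the first symmetry we may always take the label to be recalled as $0$. We write $Z=z_0$.

## SPURIOUS STATES

As in the Hopfield model [14], there are stable mixtures. Take five Hadamard vectors with linearly independent labels, and let $e_k$ be their elementary symmetric polynomials. Their majority and its activation are
$$y=\frac{3e_1-e_3+3e_5}{8},\qquad \frac v{\sqrt N}=\frac{9e_1+e_3+9e_5}{64}.$$
Where zero, one or two of the five signs are negative, the last expression equals $1,\frac14,\frac14$. It is odd in the signs, so $y_xv_x\ge\sqrt N/4$ everywhere.

Such a margin is overcome by an offset, or by a sampling error, with probability at most $e^{-cg^2N}$. Each mixture has six largest coefficients, so it arises from at most six sets of labels. Hence we have

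**Theorem 1:** For types A and B subject to (2), all these mixtures are safely fixed points. Their number is of order $N^5$.

Successful recall must therefore be proved from the dynamics.

## REFERENCE DYNAMICS

We generate the first sweep by giving each live neuron an independent exponential clock of rate 1. Let $u_x(t)=1$ if $x$ is live and not yet updated, and $u_x(t)=0$ otherwise. The state $\omega=(y,u)$ is a Markov process.

Write $f^{b,\pm}$ for the value of $f$ after setting $(y_b,u_b)=(\pm1,0)$, and put $D_bf=(f^{b,+}-f^{b,-})/2$. The generator is
$$\mathcal Lf=\sum_bu_b\Big[\tfrac12(f^{b,+}+f^{b,-})+m_bD_bf-f\Big],\qquad m=s(gv).\tag{3}$$

Fix constants $L,T_0\ge1$, and put
$$\Lambda=L\ell,\qquad T=T_0/(g\ell).$$
By (2), $T\to0$. Let $\psi$ be smooth and odd, with $0\le\psi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. Put $\rho(z)=\Lambda^2\psi(z/\Lambda)^2$. Then
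$$\rho'^2\le4\rho,\quad \rho\le4\Lambda^2,\quad|\rho''|\le C,\quad 0\le z^2-\rho(z)\le C(|z|-\Lambda)_+^2.\tag{4}$$
The *reference dynamics* is (3) with $m$ replaced by
$$\tilde m=s(g\tilde v),\qquad\tilde v=H\rho(z).$$
It has both symmetries. Its generator and semigroup are $\tilde{\mathcal L}$ and $P_t$. Let $y^x$ denote $y$ with the sign at $x$ reversed.

**Lemma 1:** Let $\varphi',\varphi''$ be bounded, and let $J^\varphi_{xb}=\varphi(g\tilde v_b(y^x))-\varphi(g\tilde v_b(y))$. Up to a matrix of norm $O(g)$,
$$J^\varphi=-2g\,\operatorname{diag}(y)\,H\operatorname{diag}(\rho'(z))\,H\operatorname{diag}(\varphi'(g\tilde v)).\tag{5}$$
Also $\|J^\varphi\|\le Cg\ell$, each row of $J^\varphi$ has norm $O(g)$, and
$$\sum_b (J^s_{xb})^2/(1-\tilde m_b^2)\le C.\tag{6}$$

*Proof:* Put $\Delta_{xb}=\tilde v_b(y^x)-\tilde v_b(y)$. Reversing $y_x$ changes $z_\beta$ by $-2y_xH_{\beta x}$. Taylor's formula gives
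$$\Delta=-2\operatorname{diag}(y)H\operatorname{diag}(\rho'(z))H+R,$$
where each row of $R$ has norm $O(N^{-1/2})$. So $R$ has bounded Frobenius norm. Each row and column of $H\operatorname{diag}(\rho')H$ has squared norm $\|\rho'(z)\|^2/N\le4$. Hence the rows and columns of $\Delta$ have bounded norm.

Next, $J^\varphi_{xb}=g\varphi'(g\tilde v_b)\Delta_{xb}+O(g^2\Delta_{xb}^2)$. The error matrix has absolute row and column sums $O(g^2)$, and therefore norm $O(g^2)$. This proves (5) and the bound on $\|J^\varphi\|$. The row bound and (6) follow from the mean value theorem and (S2). ∎

The pair $(y_x,u_x)$ has four possible values. For two of them, $\sigma$ and $\sigma'$, define
$$\partial f(\omega)=f(\omega^{x,\sigma})-f(\omega^{x,\sigma'}),$$
where the superscript replaces the value at $x$. There are six such differences at $x$, up to sign. Let $|\nabla_xf|^2$ be the sum of their squares, and let $\Gamma f=\sum_x|\nabla_xf|^2$.

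A function is *tame* if $\Gamma f\le C\ell^2$ and $\max_x|\nabla_xf|\le C$ at every state. A vector function $F$ is tame if its components are tame and $\Gamma(q\cdot F)\le C\ell^2$ for all unit vectors $q$.

**Lemma 2:** For $t\le T$ and every $f$, we have $\Gamma(P_tf)\le CP_t(\Gamma f)$. If $f$ is tame, so is $P_tf$.

*Proof:* Write $f_t=P_tf$ and $J=J^s$. For a difference $\partial$ at $x$, put $R_\partial=\partial\tilde{\mathcal L}f_t-\tilde{\mathcal L}\partial f_t$. The term $b=x$ of (3) contributes $O(|\nabla_xf_t|)$ to $R_\partial$. A term $b\ne x$ contributes
$$u_b[\tilde m_b(\omega^{x,\sigma})-\tilde m_b(\omega)]\,D_bf_t(\omega^{x,\sigma}),$$
minus the same expression with $\sigma'$. The bracket is either zero for all $b$, or $J_{xb}$ for all $b$. Moreover, $D_bf_t(\omega^{x,\sigma})-D_bf_t(\omega)$ is zero or $\pm D_b\partial'f_t(\omega)$ for a difference $\partial'$ at $x$. Thus
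$$|R_\partial|\le C|\nabla_xf_t|+C|(J(uDf_t))_x|+C\sum_{\partial'\text{ at }x}\sum_{b}u_b|J_{xb}D_b\partial'f_t|.\tag{7}$$

The mean square jump of a function is at least the variance of its new value, so
$$Q(f):=\tilde{\mathcal L}(f^2)-2f\tilde{\mathcal L}f\ \ge\ \sum_bu_b(1-\tilde m_b^2)(D_bf)^2.$$
By (6), the last term of (7) is at most $C\sum_{\partial'}Q(\partial'f_t)^{1/2}$. Now
$$\Big(\frac d{dt}-\tilde{\mathcal L}\Big)\Gamma f_t=\sum_\partial\big[2\,\partial f_t\,R_\partial-Q(\partial f_t)\big].$$
The first two terms of (7) contribute at most $C(1+\|J\|)\Gamma f_t$. The third is absorbed by the negative terms $-Q$, at a cost of $C\Gamma f_t$. The right side is therefore at most $Cg\ell\,\Gamma f_t$. Differentiating $P_r\Gamma f_{t-r}$ in $r$ gives $\Gamma f_t\le e^{Cg\ell t}P_t\Gamma f$. Since $g\ell T=T_0$, this is the first claim.

For the second, use instead, for $b\ne x$,
$$\partial(\tilde m_bD_bf_t)=\tilde m_b(\omega^{x,\sigma})D_b\partial f_t+(\partial\tilde m_b)D_bf_t(\omega^{x,\sigma'}).$$
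It shows that $\partial f_t$ evolves under a Markov generator on the other neurons, with a source bounded by $C|\nabla_xf_t|+Cg\sup(\Gamma f_t)^{1/2}$. Here we used the row bound of Lemma 1. The maximum principle and Gronwall's inequality give $|\nabla_xf_t|\le C(1+g\ell T)\le C$. ∎

**Lemma 3:** Let $F$ be tame and let $t\le T$. For the true process, from any initial state,
$$F(\omega_t)=P_tF(\omega_0)+\mathcal M+O_2\Big(\ell\int_0^t\|m-\tilde m\|\,dr\Big).\tag{8}$$
Each component of $\mathcal M$ is $o(\ell^2)$, except with probability smaller than any power of $1/N$. For the reference process the same holds without the integral.

*Proof:* The process $r\mapsto P_{t-r}F(\omega_r)$ is a martingale plus the integral of
$$\sum_bu_b(m_b-\tilde m_b)D_bP_{t-r}F.$$
By Lemma 2, the product of this vector with any unit vector is at most $C\ell\|m-\tilde m\|$.

Each component of the martingale has bounded jumps and predictable variation $O(T\ell^2)$. By (B2), it exceeds $\eta\ell^2$ in magnitude with probability at most $2(CT/\eta)^{c\eta\ln N}$. Take $\eta=(\ln(1/T))^{-1/2}$. ∎

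## CROSSTALK

We apply Lemma 3 to the following quantities:
$$F^\varphi=g^{-1}H\big(u\,\varphi(g\tilde v)\big),\qquad Y=\ell\,H(uy),\qquad\Phi=\frac1N\sum_\beta\rho(z_\beta)^4,$$
$$\kappa=\frac1N\sum_bu_bs'(g\tilde v_b),\qquad W=F^s-\kappa\rho(z).$$
By (3), the drift of the spectrum is
$$\mathcal Lz=H(um)-Y/\ell.\tag{9}$$
When $\|z\|_\infty\le\Lambda$, this equals $g\kappa z^2+gW-Y/\ell$. Thus $W$ is the crosstalk caused by clipping. The largest values of $z_\beta^2$ have order $\ell^2$, so we must show that $W$ is $o(\ell^2)$.

Let $\mathcal F$ consist of $Y$, $F^s$, and the vectors $(F^{s(\cdot+w)})^\circ$ for $0\le w\le g\sqrt N$.

**Lemma 4:**

(i) The members of $\mathcal F$, the vector $F^{s'}$, each $W_\alpha$, and $N^{0.45}\Phi$ are tame.

(ii) At any state with $\Phi\le107$ and $\|(F^{s'})^\circ\|_\infty\le\ell^3$, we have $\Gamma W_\alpha=o(\ell^2)$ for all $\alpha$.

(iii) Start the reference process from a uniformly random input. At any time $t\le T$, the components of the members of $\mathcal F$, of $(F^{s'})^\circ$, and of $W$ have expectation $O(\ell)$. Also $\mathbb E\Phi\le105+o(1)$.

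*Proof:* (i) Let $q$ be a unit vector. Changing $u_x$ changes $q\cdot F^\varphi$ by $O(|(Hq)_x|/g)$. Reversing $y_x$ changes it by $g^{-1}(J^\varphi(u\,Hq))_x$. Lemma 1 and $1/g=o(\ell)$ give the bound on $\Gamma$. If $q$ is a coordinate vector, then $|(Hq)_x|=N^{-1/2}$, and the row bound gives $|\nabla_x|\le C$. The claim for $Y$ follows from the orthogonality of $H$.

Since $\kappa=gN^{-1/2}F^{s'}_0$, we have $\Gamma\kappa\le C\ell^2/N$. With (4), this makes $\kappa\rho(z_\alpha)$, and hence $W_\alpha$, tame. Finally, Taylor's formula gives $\Gamma\Phi\le C\ell^{14}/N$.

(ii) Put $\pi_\beta=gN^{-1/2}F^{s'}_{\alpha+\beta}$, so that $\pi_\alpha=\kappa$ and $\|\pi\|\le C$. By (5), the changes in $F^s_\alpha$ under reversal of the $y_x$ form the vector
$$-2y\,H(\rho'(z)\pi)+O_2(1).$$
The term $\beta=\alpha$ cancels the corresponding changes in $\kappa\rho(z_\alpha)$, up to $O_2(1)$. Including the changes of $u$, we find
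$$\Gamma W_\alpha\le Cg^{-2}+C\sum_{\beta\ne\alpha}\rho(z_\beta)\pi_\beta^2.$$
For $\beta\neq\alpha$ we have $\pi_\beta^2\le C\ell^6/N$. By Hölder's inequality the last sum is at most
$$\|\pi\|^{3/2}\Big(\sum_{\beta\ne\alpha}\rho(z_\beta)^4\pi_\beta^2\Big)^{1/4}\le C\ell^{3/2}.$$

(iii) By the linear symmetry, $\mathbb EF^\varphi_\beta$ is the same for all $\beta\ne0$. Since $\|F^\varphi\|\le C\sqrt N/g$, this common value is $O(1/g)$.

By the gauge symmetry, $y_x$, $u_xy_x$ and $u_xs(g\tilde v_x)$ have mean zero for $x\ne0$. So all components of $z$, $Y$ and $F^s$ have mean $o(1)$. The same symmetry gives $\mathbb Ez_\alpha^2=1$, whence $\mathbb EW_\alpha=O(1)$.

It remains to treat $\Phi$. As $\Gamma z_\beta\le C$, Lemma 2 gives $\Gamma P_rz_\beta\le C$ for $r\le T$. Apply (B1) to $P_tz_\beta(\omega_0)$, and (B2) to the martingale $P_{t-r}z_\beta(\omega_r)$. This gives $\mathbb Ez_\beta(t)^{16}\le C$.

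Now take $\beta$ uniformly at random. The mean square of $z_\beta(t)-z_\beta(0)$ is $\mathbb E\|y(t)-y(0)\|^2/N\le4T$. By interpolation its eighth moment tends to zero. Since $\mathbb Ez_\beta(0)^8$ is at most the Gaussian value 105, and $\rho\le z^2$, the claim follows. ∎

An *input of bias* $\varepsilon$ consists of independent signs with mean $\varepsilon$. Put $A=\varepsilon\sqrt N$. By (B3), there is a constant $K_1\ge 1$, depending only on $K$, such that
$$|Z(0)-A|\le K_1\ell,\qquad\|z^\circ(0)\|_\infty\le K_1\ell,\qquad\min_xv_x(0)\ge-K_1\ell\tag{10}$$
except with probability $O(N^{-K-1})$. For the last bound, note that $v_x$ with $x\ne0$ is a sum over $N/2$ disjoint pairs. Define
$$I(t)=A+\int_0^t\|m-\tilde m\|\,dr.$$

**Lemma 5:** Let $0\le A\le N^{0.3}$. Except with probability $O(N^{-K-1})$, an input of bias $\varepsilon$ is *regular*: it satisfies (10), and the true process started from it safely has the following properties for all $t\le T$.

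(a) Every $F\in\mathcal F$ equals $O_\infty(\ell^2)+O_2(\ell I(t))$.

(b) If $I(t)\le N^{0.4}$, then at least $pN/2$ neurons have $u_b=1$ and $|\tilde v_b|\le7/\sqrt p$.

(c) If $I(t)=0$, then $\|W\|_\infty=o(\ell^2)$.

(d) $\|z(t)-z(0)-\int_0^t\mathcal Lz\,dr\|_\infty=o(\ell)$.

*Proof:* By Markov's inequality it suffices to bound the failure probability, averaged over the input, by $O(N^{-2K-1})$.

For (a)–(c) we may restrict $t$ and $w$ to grids of spacing $N^{-2}$. Indeed, with the required probability every time cell contains a bounded number of updates, and each update changes a tame function by $O(1)$. Rounding $w$ changes $F$ by $o(1)$.

For any $f$, differentiation of the product law gives
$$\Big|\frac d{d\varepsilon}\mathbb Ef(\omega_0)\Big|\le\sqrt N\,\sup(\Gamma f)^{1/2}.$$
So for tame $F$, the mean of $P_tF(\omega_0)$ differs from its mean at zero bias by $O_2(\ell A)$. By (B1), with $j$ a large multiple of $\ln N$, the deviation from the mean is $O_\infty(\ell^2)$. Lemmas 3 and 4 now give (a).

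The same argument for $N^{0.45}\Phi$ gives $\Phi\le107$ when $I(t)\le N^{0.4}$. Then $\|\tilde v\|^2\le N\sqrt\Phi<11N$, so fewer than $pN/4$ neurons have $|\tilde v_b|>7/\sqrt p$. As $(p-o(1))N$ neurons have $u_b(T)=1$, we obtain (b).

In (c) the bias is zero. Apply (B1) with $j=\ell^3$, and Lemma 3, to $(F^{s'})^\circ$ and $N^{0.45}\Phi$. It follows that the reference process satisfies the hypothesis of Lemma 4(ii) at time $t$, except with probability smaller than any power of $1/N$. On the exceptional event we still have $\Gamma W_\alpha\le C\ell^2$.

Hence, for $j$ any fixed multiple of $\ln N$, the $L^j$ norm of $(\Gamma W_\alpha)^{1/2}$ under the reference process is $o(\ell)$. By Lemma 2 and Jensen's inequality, the same holds for $(\Gamma P_tW_\alpha)^{1/2}$ at the initial state. Then (B1) and Lemma 4(iii) give $P_tW_\alpha(\omega_0)=o(\ell^2)$ with the required probability, and (8) gives (c).

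In (d), each component is a martingale with jumps at most $2/\sqrt N$ and predictable variation at most $4T$. By (B2) it is $O(\ell\sqrt T)$. ∎

## EARLY PURIFICATION

Fix $0<\delta<1$. The label $\alpha$ is *$\delta$-dominant* in the input if
$$z_\alpha(0)\ge\delta\ell,\qquad z_\beta(0)\le(1-\delta)z_\alpha(0)\quad\text{for all }\beta\ne\alpha.\tag{11}$$

By (S2), choose $c_0\in(0,1]$ such that $ps'(w)/2\ge c_0$ for $|w|\le1+7g_0/\sqrt p$. The conclusion of Lemma 5(b) then implies $\kappa\ge c_0$. Note that $c_0$ does not depend on $L$ or $T_0$. We now set
$$T_0=1+\frac1{c_0\delta},\qquad L_0=1+\frac{K_1}\delta.$$

**Lemma 6:** Let $L_1\ge K_1$ be any constant. Suppose the input is regular for $A=0$ and $L=L_0+L_1+3$, and the label $0$ is $\delta$-dominant. Then safely there is a time $t_1\le T-1/(g\ell)$ with
$$Z(t_1)\ge L_1\ell,\qquad \sup_{t\le t_1}\|z^\circ(t)\|_\infty\le L_0\ell,\qquad A+\int_0^{t_1}gZ^2\,dt\le\frac2{c_0}Z(t_1).\tag{12}$$

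*Proof:* Until $\|z\|_\infty$ exceeds $\Lambda$, we have $I=0$. Put $\zeta=z/\ell$, and introduce the time $\theta=\int_0^tg\ell\kappa\,dr$. By (9) and Lemma 5,
$$\zeta_\beta=\zeta_\beta(0)+\int\zeta_\beta^2\,d\theta+o(1),\tag{13}$$
uniformly in $\beta$ and $t\le T$. Without the error term, the solution is $\zeta_\beta(0)/(1-\theta\zeta_\beta(0))$.

Let $\theta_1=1/\zeta_0(0)-1/(L_1+1)$, which lies in $(0,1/\delta)$. For $\theta\le\theta_1$, the solution with $\beta=0$ increases to $L_1+1$. By (10) and (11), all others stay within $[-K_1/\delta,K_1/\delta]$.

Gronwall's inequality shows that $\zeta$ follows these solutions within $o(1)$. In particular $\|z\|_\infty$ does not reach $\Lambda$. Since $d\theta/dt\ge c_0g\ell$, the value $\theta_1$ is reached at a time $t_1\le T-1/(g\ell)$. The last bound in (12) follows from (13) and $\kappa\ge c_0$. ∎

## RUNAWAY OF THE DOMINANT LABEL

The winner now leaves the range in which the true and reference dynamics agree. We use a second reference dynamics, with a lower cutoff, and treat the winner as an external force.

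**Lemma 7:** Take $L=L_0+2$. There is a constant $L_1\ge K_1$ with the following property. Let the input be regular, with $0\le A\le N^{0.3}$. Then safely, if (12) holds at some $t_1\le T-1/(g\ell)$, there is a time at most $T$ at which
$$Z\ge\tfrac12N^{0.3},\qquad\|z^\circ\|_4\le\ell^2N^{1/4}.\tag{14}$$

*Proof:* We argue on the event of Lemma 5. No constant $C$ in this proof depends on $L_1$. We may assume $Z(t_1)<N^{0.3}$, since otherwise (14) holds already. Put $B=\max(2,\sup s')$, and define
$$\bar Z(t)=Z(t_1)+\int_{t_1}^t\mathcal LZ\,dr,\qquad \nu=\min(g\bar Z^2,\sqrt N),\qquad X=\|(|z^\circ|-\Lambda)_+\|.$$
By Lemma 5(d), $Z-\bar Z=o(\ell)$. By (1) and (4),
$$m=s(g\tilde v+w)+O_2(gX^2),\qquad w=g\,\frac{Z^2-\rho(Z)}{\sqrt N}.\tag{15}$$
Up to time $t_1$ we have $X=0$, so (12) gives $I(t_1)\le(2B/c_0)Z(t_1)$.

Follow the process from $t_1$ until $\bar Z=N^{0.3}$, or until one of the following conditions fails:
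$$\bar Z\ge\tfrac12L_1\ell,\qquad I\le\frac{13B}{c_0}\bar Z,\qquad X^2\le\ell\bar Z,\qquad t\le t_1+\frac1{g\ell}.\tag{16}$$
For large $L_1$ we have, on this interval,
$$\tfrac12\nu\le\sqrt N\min(w,1)\le2\nu,\qquad g\ell\bar Z\le2\nu/L_1.$$

By (9) and (15),
$$\frac{d\bar Z}{dt}=\frac1{\sqrt N}\sum_bu_b\big[s(g\tilde v_b+w)-s(g\tilde v_b)\big]+gF_0^s-\frac{Y_0}\ell+O(gX^2).$$
By Lemma 5(b), the first term is at least $c_0\sqrt N\min(w,1)$. By Lemma 5(a) and (16), the rest is $O(g\ell\bar Z)$. Using (15) also for $dI/dt=\|m-\tilde m\|$, we obtain for large $L_1$
$$\frac{d\bar Z}{dt}\ge\frac{c_0}4\nu,\qquad\frac{dI}{dt}\le3B\nu.\tag{17}$$
Consequently $\bar Z\ge L_1\ell$ and $I\le(12B/c_0)\bar Z$. Furthermore,
$$t-t_1\le\frac4{c_0}\int\frac{d\bar Z}\nu\le\frac4{c_0}\Big(\frac1{gL_1\ell}+N^{-0.2}\Big)\le\frac C{gL_1\ell}.\tag{18}$$

For the other labels, (9), (15) and Lemma 5(a) give
$$\mathcal Lz^\circ=O_\infty(g\ell^2)+O_2(g\ell\bar Z).$$
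By (18), the first part integrates to $O_\infty(\ell/L_1)$. Together with $z^\circ(t_1)$ and the martingale of Lemma 5(d), it stays below $\Lambda$ in every component. Only the second part contributes to $X$. By (17),
$$X\le C\int\frac{g\ell\bar Z}{\nu}\,d\bar Z\le C\ell\ln\frac{\bar Z}{L_1\ell}+C\frac{g\ell\bar Z^2}{\sqrt N}\le\Big(\frac C{\sqrt{L_1}}+o(1)\Big)\sqrt{\ell\bar Z}.$$
The last step uses $\ln r\le2\sqrt r$ and $\bar Z\le N^{0.3}$.

For large $L_1$, all four conditions in (16) thus hold with room to spare, including at the end of the interval. By right continuity, the interval can end only with $\bar Z=N^{0.3}$. Then (14) follows from $\|z^\circ\|_4\le\Lambda N^{1/4}+X$. ∎

## FINAL PURIFICATION

**Lemma 8:** Let the input satisfy (10) for some $A\ge0$, and let $t_2$ be the first time at which (14) holds. Then safely, if $t_2\le T$, the network recalls $h_0$.

*Proof:* Call an update after $t_2$ a *mistake* if it produces $-1$. Without mistakes, the signal during the first sweep would be
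$$y^+(t)=y(t_2)+(u(t_2)-u(t))(1-y(0)).$$
For each label, apply (B4) to the neurons with $y_x(0)=-1$, split according to the sign of $h_\beta(x)$. It shows that safely, for all $t\ge t_2$,
$$Hy^+(t)=z(t_2)+p(e^{-t_2}-e^{-t})\,H(1-y(0))+O_\infty(\ell).$$

A set of $k$ mistakes changes the spectrum by at most $2k/\sqrt N$ in maximum norm and $2\sqrt k$ in Euclidean norm. In 4-norm the change is therefore at most $2k^{3/4}N^{-1/4}$. As long as $k\le N^{2/3}$, we get
$$\|z^\circ\|_4\le2\ell^2N^{1/4},\qquad Z(t)\ge c\big(N^{0.3}+\sqrt N\min(t-t_2,1)\big).\tag{19}$$
For the second bound, either $Z(0)\le\sqrt N/2$, so that $(H(1-y(0)))_0\ge\sqrt N/2$, or else $t_2=0$ and $Z(t_2)>\sqrt N/2$.

By (1), $\|v-Z^2/\sqrt N\|^2=\|z^\circ\|_4^4$. So at most $C\ell^8N^2/Z^4$ neurons have $v_b<Z^2/(2\sqrt N)$. By (S3), each of the others makes a mistake with probability at most $1/N$. Mistakes therefore occur at a rate of at most $1+C\ell^8N^2/Z^4$.

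The sweep is safely over by time $(K+1)\ln N$. By (19), the integrated rate is $O(\ell^8N^{0.6})$ while $k\le N^{2/3}$. By (B2), the count safely never reaches $N^{2/3}$.

Let $y^*$ equal $1$ on live neurons and the input on the others. After the first sweep, $y$ differs from $y^*$ only on $V\cup S$. Here $V$ is the set of neurons updated by time $T$, which safely has size at most $2TN=o(N)$, and $|S|\le N^{2/3}$.

For $x\ne0$, the mean of $v_x(y^*)$ over the choice of live neurons is
$$p^2\sqrt N+2p(1-p)Z(0)+(1-p)^2v_x(0).$$
By (10) and (B3), safely $v_x(y^*)\ge p^2\sqrt N/2$ for all $x$. Thus $v_x\ge p^2\sqrt N/3$ for every signal that agrees with $y^*$ outside $V\cup S$. For types A and C, every update of the second sweep then safely gives $+1$.

For type B, both $y^*$ and $V$ are independent of the connections. So safely, for every $x$, the sampled sum at $y^*$ is at least $p^2M/3$, and only $o(M)$ of its terms involve $V$. Since $M\le g_0^2N$, safely no neuron samples any $b$ more than $\ln N$ times. Hence at most $2N^{2/3}\ln N=o(M)$ terms involve $S$. Again every update gives $+1$. ∎

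Take $L_1$ from Lemma 7, and use it in Lemma 6. Call an input $y$ *exceptional* if some $yh_\alpha$ fails to be regular, with $A=0$, for one of the two values of $L$. By Lemma 5, the exceptional inputs form a fraction $O(N^{-K})$ of all inputs. Lemmas 6–8 and the gauge symmetry give

**Theorem 2:** Fix $0<\delta<1$, $K\ge1$ and $0<p\le1$, and take a network of type A, B or C subject to (2). There is a set of $O(N^{-K}2^N)$ inputs such that, from every other input with a $\delta$-dominant label $\alpha$, the network recalls $h_\alpha$ with probability $1-O(N^{-K})$.

The freedom to choose $K$ is what allows us to pass to noisy Hadamard vectors, which are rare among all inputs.

## THE SHANNON LIMIT

From now on the input is $h_\alpha$ with each sign reversed independently with probability $(1-\varepsilon)/2$.

**Theorem 3:** Fix $a>1$ and $0<p\le1$, and take a network of type A, B or C subject to (2). It recalls $h_\alpha$ with probability tending to one, uniformly in $\alpha$ and in
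$$a\sqrt{2\ln N/N}\le\varepsilon\le1.$$

*Proof:* Take $\alpha=0$. Let $K_1,L_1$ be the constants for $K=1$ and $\delta=\frac12$, and put $K_2=L_1+2K_1$.

If $A>N^{0.3}$, then (10) implies (14) at time zero, and Lemma 8 applies.

If $K_2\ell\le A\le N^{0.3}$, then (10) implies (12) with $t_1=0$, and Lemmas 5, 7 and 8 apply.

Let $A\le K_2\ell$. The density of the input law with respect to the uniform law has second moment $(1+\varepsilon^2)^N\le e^{A^2}$. By the Cauchy–Schwarz inequality, the exceptional set of Theorem 2, with any new choice of $K$ and $\delta$, has probability
$$O\big(e^{A^2/2}N^{-K/2}\big).\tag{20}$$
This tends to zero if $K>K_2^2$. By (B3), with probability tending to one we have $Z(0)\ge A-\sqrt\ell$ and $\|z^\circ(0)\|_\infty\le\sqrt2\,\ell+\sqrt\ell$. As $A\ge a\sqrt2\,\ell$, the label $0$ is then $\delta$-dominant for $\delta=(a-1)/(2a)$. ∎

The exponent in the next theorem is the classical one for orthogonal signals [15]. The lower bounds are proved by the standard change of measure. What is new is that the network attains them.

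**Theorem 4:** Let $\alpha$ be uniformly random, and let $\varepsilon=a\sqrt{2\ln N/N}$ with $a>0$ fixed. If $a<1$, every rule for identifying $\alpha$ from the input succeeds with probability tending to zero. If $a>1$, both the best rule and the networks of Theorem 3 fail with probability $N^{-E(a)+o(1)}$, where
$$E(a)=\begin{cases}(a-1)^2,&1<a\le2,\\ a^2/2-1,&a\ge2.\end{cases}$$

*Proof:* Put $\lambda=\sqrt2\,\ell$. For the upper bound take $\alpha=0$. Apply (B3) to $\theta'z_\beta-(a-\theta)_+Z$, where $\beta\ne0$ and $\theta'\ge0$. It gives
$$\Pr(Z\le\theta\lambda,\ z_\beta\ge\theta'\lambda)\le N^{-(a-\theta)_+^2-\theta'^2}.$$
Likewise $\Pr(Z\le\theta\lambda)\le N^{-(a-\theta)_+^2}$.

Divide the range $[0,a]$ of $Z/\lambda$ into intervals of length at most $\delta$, and add the two outer half-lines. Summing over these and over $\beta$, we find that (11) fails with probability at most $N^{-E(a)+O(\delta)}$, because
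$$\min_{\theta\ge0}\big[(a-\theta)_+^2+(\theta^2-1)_+\big]=E(a).$$
Use Theorem 2 and (20) with large $K$, and then let $\delta\to0$. This bounds the failure probability of the network. It also bounds that of the best rule, since the restriction of $h_\alpha$ to the live neurons determines $\alpha$ except with probability $N(1-p)^{N/2}$.

For the lower bounds, let $P,Q$ be laws of independent signs whose mean vectors $\mu,\mu'$ are $O_\infty(\ell/\sqrt N)$. Under $Q$, the variable $\ln(dQ/dP)$ has mean $\|\mu-\mu'\|^2/2+o(1)$ and variance $O(\ell^2)$. By Chebyshev's inequality, every event $U$ satisfies
$$P(U)\ge N^{-o(1)}e^{-\|\mu-\mu'\|^2/2}\,\big(Q(U)-o(1)\big).\tag{21}$$

First take $P$ uniform, $Q$ the input law for $\alpha$, and $U$ the event that the rule answers $\alpha$. Sum over $\alpha$. The success probability is at most $N^{a^2-1+o(1)}+o(1)$, which settles $a<1$.

Next let $a>1$. Let $P,Q$ be the input laws for $\alpha$ with parameters $a$ and $a'<1$, and let $U$ be the event of error. Average over $\alpha$ and let $a'\to1$. The error probability is at least $N^{-(a-1)^2-o(1)}$.

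Finally let $a\ge2$. The best rule chooses the largest coefficient. For $\beta\neq\alpha$ take
$$\mu'=\lambda N^{-1/2}\big[(a/2)h_\alpha+(a/2+\delta)h_\beta\big].$$
Under $Q$ the rule answers $\beta$ with probability tending to one, by (B3). By (21), it does so under the input law for $\alpha$ with probability at least $N^{-a^2/2-O(\delta)}$. These $N-1$ events are disjoint. Summing them and letting $\delta\to0$ completes the proof. ∎

## CONCLUSION

Theorems 3 and 4 show that, for random errors, a DLS of randomized binary neurons has the threshold and error exponent of an ideal search for the nearest Hadamard vector. Two sweeps suffice. This remains true if most neurons, chosen at random, are stuck at their input values, and if each neuron samples only $M$ connections with $N/\ln N\ll M=O(N)$.

Equation (13) gives the reason. The quadratic growth law that Loos found for linear neurons survives clipping. The clipping changes its rate by a factor common to all labels, and adds a crosstalk of lower order. The winner is settled within the first $O(N/(g\sqrt{\ln N}))$ updates, before most neurons have moved.

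The results are asymptotic, and their error terms decay slowly. They do not cover worst-case inputs, inputs whose leading coefficients are nearly tied, synchronous updating, or the continuous model of [1]. Nor do they cover the complete network with exact thresholds, that is, $g=\infty$. We expect the same limit there, but Lemma 2 uses the smoothness of $s$.

## APPENDIX A

We check (S1)–(S3). For types A and C, only the second part of (S2) needs comment.

For type A, $s'(w)=\sqrt{2/\pi}\,e^{-w^2/2}$. Integrating over $[|w|,|w|+1]$ gives $1-s(w)^2\ge ce^{-(|w|+1)^2/2}$. For $|w'-w|\le r$ we have $s'(w')^2\le e^{-(|w|-r)_+^2}$. The ratio of the second bound to the first is bounded.

For type C, $s'=1-s^2\le1$ and $|(\ln s')'|\le2$. Hence $s'(w')^2\le e^{2r}(1-s(w)^2)$.

For type B, let $s_0(w)$ be the expected majority of $M$ independent signs of mean $w/\sqrt M$, extended by $\pm1$ for $|w|>\sqrt M$. Counting ties among $M-1$ signs gives
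$$s_0'(w)=c_M\,(1-w^2/M)_+^{(M-1)/2},\qquad c_M\to\sqrt{2/\pi}.$$
The first three derivatives of $s_0$ are $O(e^{-w^2/4})$. For $|w|\le2\ln N$, the derivative agrees with that of type A within a factor $1+o(1)$.

Use $s=(1-N^{-K-1})s_0$. This amounts to reversing each output of the first sweep with probability $N^{-K-1}/2$, and safely no reversal occurs. For $|w|\le\ln N$, the argument for type A proves (S2). For larger $|w|$ we have $s'(w')^2\le N^{-K-1}\le1-s(w)^2$. Conditions (S1) and (S3) follow from the derivative bounds.

## APPENDIX B

**(B1)** [16, Theorem 2]. If the pairs $(y_x,u_x)$ are independent and $j\ge2$, then, with an absolute constant $C$,
$$\|f-\mathbb Ef\|_{L^j}\le C\sqrt j\,\|(\Gamma f)^{1/2}\|_{L^j}.$$

**(B2)** [17]. Let a martingale $\mathcal M$ start at zero, with jumps at most $c$ in magnitude and predictable variation at most $V$. Then
$$\Pr(\sup|\mathcal M|\ge r)\le2\min\Big\{\big(eV/(cr)\big)^{r/c},\ e^{-r^2/(2V+2cr)}\Big\}.$$
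For our jump processes this follows as in discrete time, because $\exp\big(\theta\mathcal M-c^{-2}(e^{\theta c}-1-\theta c)\langle\mathcal M\rangle\big)$ is a supermartingale for $\theta\ge0$.

**(B3)** Hoeffding's inequality. For independent signs $y_x$, a nonzero vector $q$ and $r\ge0$,
$$\Pr\big(q\cdot(y-\mathbb Ey)\ge r\big)\le e^{-r^2/(2\|q\|^2)}.$$

**(B4)** [18]. For $k$ independent, identically distributed real variables, the empirical distribution function differs somewhere from the true one by more than $r$ with probability at most $2e^{-2kr^2}$. We apply this to the clock times, assigning time zero to neurons that are not live.
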